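# Sampling priors that exclude improper policies in the stochastic shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian learning of the optimal action-value function of a stochastic shortest path (SSP) problem, a Gaussian prior gives mass to improper policies, which may never reach the goal. The Jacobian determinant of the Bellman residual vanishes on exactly these policies, so weighting the prior by a power $\beta$ of it removes them. The choice $\beta=0$ is truncation and $\beta=1$ is the Jeffreys correction. We ask which of these priors can be sampled. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time sampling is possible if and only if $0\le\beta\le2$. Outside this interval, the normalising constant cannot be approximated to within an exponential factor, even with two actions per state and a fixed discount factor. Conditioning on a complete data set shrinks the interval to a point: with a flat base prior and the Gaussian Bellman-residual likelihood, the posterior over policies can be sampled efficiently if and only if $\beta=1$. The same proof shows that the relaxed posterior of Ho, Singh and Guo is hard to sample even after every state-action pair has been observed.

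## 1. Introduction

An agent that learns by posterior sampling draws a policy from its current beliefs, follows it for an episode, and then updates those beliefs. In an SSP problem, the task is completed only when a goal state is reached. A policy that may fail to get there is called *improper*, and under the standard assumptions it cannot be optimal. This is known before any data are collected, so it is natural to encode it in the prior.

Ho, Singh and Guo (2026) construct a posterior for the optimal action-value function $Q^*$ from the Bellman optimality equations. They show that a Gaussian relaxation of the likelihood can have infinite mass on the parameters of an improper policy. They suggest two remedies: a prior that excludes or penalises such policies, or discounting. They also find that Hamiltonian Monte Carlo struggles at small tolerances. This leads us to a question that precedes the design of any sampler. *Once improper policies have been removed, can the resulting distribution be sampled in polynomial time?*

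**Modelling.** Their framework already contains a natural penalty. The Jacobian factor in their manifold posterior, evaluated for a complete data set, equals $\det(I-P_\mu)$, where $P_\mu$ is the transition matrix of the greedy policy. This number lies in $[0,1]$ and is zero precisely when $\mu$ is improper. We weight the prior by its $\beta$-th power. At $\beta=0$ all proper policies are treated alike, while larger values increasingly penalise policies that revisit states.

**Inference.** We determine the complexity of sampling for every rational $\beta$. In the table, "hard" means that a polynomial-time approximate sampler would imply $\mathrm{NP}=\mathrm{RP}$.

| Exponent | Prior | Complete-data posterior, flat base prior |
|---|---|---|
| $\beta<0$ | hard | hard |
| $0\le\beta\le2$, $\beta\ne1$ | polynomial | hard |
| $\beta=1$ | polynomial | polynomial |
| $\beta>2$ | hard | hard |

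Thus improper policies can be excluded efficiently, but nearly improper ones can be penalised only up to a definite strength. All the hardness results in the table hold with a fixed discount factor, so discounting does not remove the obstruction.

To our knowledge, both classifications are new. The sampler for $0\le\beta\le2$ adapts recent work on common bases of two matroids. Our main contribution is the matching hardness, in particular for every $\beta>2$.

Section 2 gives the preliminaries. Section 3 defines the priors and reviews related work. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. The proofs are in Appendix A.

### 1.1. Notations

The Gaussian density with mean $m$ and covariance $\Sigma$ is $\mathcal N(\cdot;m,\Sigma)$. The $i$-th coordinate vector is $e_i$. For a distribution $\nu$, the expectation of $f$ is $\nu[f]$. Distances between distributions are in total variation.

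## 2. Preliminaries

### 2.1. The SSP problem and its Bellman residual

Consider a Markov decision process (MDP) with states $\mathcal S=\{1,\dots,n\}\cup\{s^g\}$, where the goal $s^g$ is absorbing and earns no reward. A non-goal state $s$ has a finite action set $\mathcal A_s$, transition probabilities $p(s'|s,a)$ and deterministic rewards $\bar r_{s,a}$. Let $A=\max_s|\mathcal A_s|$ and $d=\sum_{s=1}^n|\mathcal A_s|$.

All policies $\mu$ are stationary and deterministic. The matrix $P_\mu$ has entries $p(s'|s,\mu(s))$ for $1\le s,s'\le n$. A policy is *proper* if it reaches $s^g$ with probability one from every state.

**Assumption 1.** There is a proper policy, and each improper policy has total expected reward $-\infty$ from some state.

The MDP *has discount* $\gamma<1$ if every action moves to $s^g$ with probability at least $1-\gamma$. This is the SSP form of a discounted problem, and all its policies are proper.

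We use the tabular parametrisation $\theta=(\theta_{s,a})\in\mathbb R^d$ of $Q^*$. Define $G:\mathbb R^d\to\mathbb R^d$ by
$$G(\theta)_{s,a}=\theta_{s,a}-\sum_{s'=1}^np(s'|s,a)\max_{a'}\theta_{s',a'}.$$
Under Assumption 1, $Q^*$ solves $G(\theta)=\bar r$ (Bertsekas and Tsitsiklis, 1991). Let $\mathcal O^\mu$ be the closed cone of parameters for which $\mu$ is greedy, and put
$$J(\mu)=\det(I-P_\mu).$$
The *successor graph* of $\mu$ is obtained by drawing, independently for each non-goal state $s$, one successor from $p(\cdot|s,\mu(s))$. A self-loop counts as a cycle.

**Lemma 1.** *On $\mathcal O^\mu$, the map $G$ is linear with determinant $J(\mu)$. Moreover, $J(\mu)$ is the probability that the successor graph has no cycle. In particular, $J(\mu)>0$ if and only if $\mu$ is proper.*

*Proof.* See Appendix A.1. ∎

### 2.2. Approximate sampling and counting

Inputs are rational and written in binary, and $\beta$ is a fixed rational number. An *efficient sampler* returns a draw within distance $\delta$ of its target, in time polynomial in the input length and $1/\delta$. A *fully polynomial randomised approximation scheme* (FPRAS) estimates a number to relative error $\delta$, with probability at least $3/4$, within the same time.

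## 3. Bayesian modelling with proper policies

For a base prior $p^\Theta$, define
$$p_\beta(\theta)\propto\begin{cases}p^\Theta(\theta)J(\mu)^\beta,&\theta\in\mathcal O^\mu,\ \mu\text{ proper},\\0,&\text{otherwise}.\end{cases}\tag{1}$$
The cones overlap only on a null set. Powers are a natural choice because $J$ is multiplicative over disconnected parts of an MDP, so independent sub-problems remain independent.

If the blocks $(\theta_{s,a})_{a\in\mathcal A_s}$ are independent under $p^\Theta$, then the greedy policy has distribution
$$\pi_\beta(\mu)=\frac1{Z_\beta}J(\mu)^\beta\prod_{s=1}^n\alpha_{s,\mu(s)},\qquad\mu\text{ proper}.\tag{2}$$
Here $\alpha_{s,a}$ is the base probability that $a$ is greedy at $s$. We treat these positive weights as part of the input. For $p^\Theta=\mathcal N(0,\sigma^2I)$ they equal $1/|\mathcal A_s|$, so $\pi_0$ is uniform on the proper policies.

### 3.1. Posterior sampling for exploration

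The first episode of posterior sampling requires a draw from Equation 2. For the Gaussian base prior, this also gives a draw from Equation 1: generate each block from the base prior and swap its largest entry into position $\mu(s)$.

Once every state-action pair has been observed, the relaxed likelihood of Ho et al. (2026), with tolerance $\epsilon$, is $\mathcal N(\bar r;G(\theta),\epsilon^2I)$. The posterior probability of a proper policy is then
$$\hat\pi_{\beta,\sigma}(\mu)\propto J(\mu)^\beta\int_{\mathcal O^\mu}e^{-\|\theta\|^2/(2\sigma^2)}\,\mathcal N(\bar r;G(\theta),\epsilon^2I)\,\mathrm d\theta.\tag{3}$$
We allow $\sigma=\infty$, which is the flat base prior. The integral is finite by Lemma 1. The Fisher information has determinant proportional to $J(\mu)^2$, so $(\beta,\sigma)=(1,\infty)$ corresponds to the Jeffreys prior.

### 3.2. Related works

Ho et al. (2026), building on Guo, Ho and Singh (2025), prove that the Bellman Jacobian is nonsingular at proper policies. Their posterior formula sums over exponentially many policies. They do not study whether exponential cost is unavoidable.

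Counting proper policies is related to network reliability, for which Guo and Jerrum (2019) and Feng, Fu and Guo (2026) give approximation schemes in the undirected all-terminal and the two-terminal cases. The closest algorithmic result is the FPRAS for common bases of two matroids (OpenAI, 2026; Chen and Liu, 2026). By Lemma 1, a policy is proper exactly when its $n$ rows of $I-P_\mu$ are linearly independent. Proper policies are therefore the common bases of a linear matroid and a partition matroid, and the unweighted case $\beta=0$ of Theorem 1 follows from that result.

For other $\beta\in[0,2]$, we adapt the transport lemma of OpenAI (2026, Section 4). Its recursively balanced demands and its quadratic-form argument are due to that paper. That powers of determinants in this range have the required log-concavity is known from Anari et al. (2019). Learning multipliers by annealing follows Jerrum, Sinclair and Vigoda (2004). We include a short complete proof for our weights, but claim no novelty for these techniques.

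On the negative side, Ohsaka (2022) proves that exponentiated determinantal point processes are hard to sample for exponents of at least $10^{10^{13}}$. That problem involves arbitrary positive semidefinite matrices and unconstrained subsets. Here one row is chosen per state, and a reduction may use only rows that come from transition probabilities. Our reduction forces many states to take the same action. The hardness caused by tied actions is familiar from memoryless control under partial observation (Littman, 1994). In our setting the ties are not imposed: the prior creates them, and it does so as soon as $\beta>2$.

## 4. Theoretical results

We first give the sampler, then show that its range cannot be enlarged, and finally turn to the posterior.

### 4.1. Sampling the prior when $0\le\beta\le2$

**Theorem 1.** *Let $0\le\beta\le2$. For MDPs with at least one proper policy, $\pi_\beta$ has an efficient sampler and $Z_\beta$ has an FPRAS.*

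*Proof.* See Appendix A.2. ∎

The running time does not depend on the expected time to reach the goal. For $\beta=0$, only the supports of the transition distributions are needed.

**Remark 1.** The Bayes-TD and Bayes-TD-Max likelihoods in Ho et al. (2026) factorise over the coordinates of $\theta$. Under the prior in Equation 1, their policy posteriors have the form of Equation 2 at every episode. Theorem 1 therefore applies to them, given the one-state probabilities $\alpha_{s,a}$.

### 4.2. Hardness outside this interval

**Theorem 2.** *Let $\beta<0$ or $\beta>2$. There are constants $\gamma<1$ and $c>0$, depending only on $\beta$, for which the following holds. Consider MDPs with discount $\gamma$, two actions per state and $\alpha_{s,a}=1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm can*

*(i) sample within distance $1/2$ of $\pi_\beta$, or*

*(ii) estimate $Z_\beta$ within a factor $e^{cn}$ with probability at least $3/4$.*

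*Proof.* See Appendix A.3. ∎

The factor in (ii) is optimal up to the value of $c$, since $(1-\gamma)^n\le J(\mu)\le1$ on these instances.

One might try to simplify the truncated prior by requiring the goal to be reached only from the initial state. This has the opposite effect.

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm samples within distance $1/2$ of the uniform distribution on the policies that reach the goal with probability one from a given initial state.*

*Proof.* See Appendix A.4. ∎

### 4.3. The relaxed posterior

Let $\mathcal C$ be the polyhedral cone of $y\in\mathbb R^d$ for which some $V\in\mathbb R^n$ satisfies
$$V(s)\ge y_{s,a}+\sum_{s'=1}^np(s'|s,a)V(s')\qquad\text{for all }(s,a).\tag{4}$$

**Lemma 2.** *Under Assumption 1, $G$ maps $\bigcup_{\mu\text{ proper}}\mathcal O^\mu$ bijectively onto $\mathcal C$. The inverse $\theta_y$ can be computed by linear programming, and its greedy policy $\mu_y$ is unique for almost every $y$. Equation 3 is the law of $\mu_y$ when $y$ has density proportional to*
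$$\mathbf 1(y\in\mathcal C)\,\mathcal N(y;\bar r,\epsilon^2I)\,J(\mu_y)^{\beta-1}e^{-\|\theta_y\|^2/(2\sigma^2)}.\tag{5}$$

*Proof.* See Appendix A.5. ∎

The Jeffreys prior cancels the determinant in Equation 5. Any power that remains, however small, is enough to encode satisfiability.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) The distribution $\hat\pi_{1,\infty}$ can be sampled within distance $\delta$ using a number of arithmetic operations and linear programmes that is polynomial in $d$ and $1/\delta$.*

*(ii) Let $\beta\ne1$. There are constants $\gamma<1$ and $\sigma_0$, depending only on $\beta$, for which the following holds for every $\epsilon>0$ and $\sigma\in[\sigma_0\epsilon,\infty]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm samples within distance $1/2$ of $\hat\pi_{\beta,\sigma}$, even for MDPs with discount $\gamma$, zero rewards and at most four actions per state.*

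*Proof.* See Appendix A.5. ∎

**Remark 2.** All policies of a discounted MDP are proper. For $\beta=0$, part (ii) therefore concerns the unmodified Bayes-BR posterior of Ho et al. (2026), with its Gaussian prior. In the hard instances, the data are complete and $Q^*=0$. The difficulty lies entirely in how the relaxation divides its mass among tied policies, and it persists as $\epsilon\to0$.

## 5. Illustrations

Two analytical examples show why simple samplers fail and where the exponent $2$ comes from.

**Example 1.** Place $n=2k$ states in a line, with the goal at both ends. Each state has a deterministic left action and a deterministic right action. The action pointing towards the centre has weight $2/3$ and the other has weight $1/3$.

The proper policies are $\mu_0,\dots,\mu_n$, where $\mu_j$ moves left at the first $j$ states and right at the rest. Each has $J(\mu_j)=1$, so for every $\beta$,
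$$Z_\beta=3^{-n}(2^{k+2}-3),\qquad\pi_\beta(\mu_j)=\frac{2^{|j-k|}}{2^{k+2}-3}.$$
Rejection sampling takes exponential time. So does any chain that changes one action at a time and remains proper, since it must cross $\mu_k$ to move between the two modes.

**Example 2.** Now give the actions equal weights and let each leak out of the corridor with probability about $b^2$. Slow down the outward action at each end by a factor $b$. Appendix A.3 shows that each change of direction along the corridor then costs a factor $O(b^\beta)$ in weight.

A corridor of length of order $b^{-2}\log(1/b)$ can be split into several blocks, each long enough that an agent starting at its centre almost always leaks out before leaving it. The blocks thus behave as separate states. The total weight of possible changes of direction is $O(b^{\beta-2}\log(1/b))$. For $\beta>2$ this tends to zero, so these separate states are forced to take the same action.

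## 6. Discussion and conclusion

We classified the priors obtained by weighting with a power of the Bellman Jacobian. Truncation, the Jeffreys correction and all powers up to the Fisher determinant can be sampled in polynomial time, and no other power can unless $\mathrm{NP}=\mathrm{RP}$. Among the flat-base priors, only the Jeffreys prior also has a tractable complete-data posterior. Theorem 3(ii) shows that improved Monte Carlo methods for the Bellman-residual posterior must rely on additional structure in the MDP.

These are worst-case results, and the polynomial in Theorem 1 is too large for routine use. The priors also require knowledge of the transition model, or of its support when $\beta=0$. We have not settled the posterior with $\beta=1$ and finite $\sigma$. It would also be useful to find the tractable exponents for a prescribed discount factor, since the discount in Theorem 2 tends to one as $\beta$ approaches $[0,2]$.

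## Appendix A. Proofs

### A.1. The Jacobian and the successor graph

We use the matrix-tree theorem in the following form (Chaiken, 1982). Given rates $c(s,s')\ge0$ for non-goal $s$ and $s'\in\mathcal S\setminus\{s\}$, let $B$ be the $n\times n$ matrix with
$$B_{ss}=\sum_{s'\ne s}c(s,s'),\qquad B_{ss'}=-c(s,s').$$
Then $\det B=\sum_F\prod_sc(s,F(s))$, where the sum is over cycle-free maps $F:\{1,\dots,n\}\to\mathcal S$. The $(r,i)$ cofactor of $B$ is the corresponding sum over cycle-free maps on $\{1,\dots,n\}\setminus\{r\}$ whose path from $i$ ends at $r$.

*Proof of Lemma 1.* Let $P$ be the $d\times n$ matrix of transition probabilities to non-goal states, and let $S_\mu$ select the coordinates $(s,\mu(s))$. On $\mathcal O^\mu$ we have $G(\theta)=(I_d-PS_\mu)\theta$, and
$$\det(I_d-PS_\mu)=\det(I_n-S_\mu P)=J(\mu).$$
The matrix-tree theorem with $c(s,s')=p(s'|s,\mu(s))$ gives the probabilistic formula. A cycle-free successor graph has positive probability exactly when every state has a path to the goal, which is equivalent to properness. ∎

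### A.2. The sampler

We begin with three supporting lemmas, in which $0<\beta\le2$.

**Lemma 3.** *Take $i+2$ vectors spanning $\mathbb R^i$. For $k\ne l$, let $\Phi_{kl}$ be the $\beta$-th power of the absolute determinant obtained by omitting vectors $k$ and $l$, and let $\Phi_{kk}=0$. Then $\Phi$ has at most one positive eigenvalue.*

*Proof.* The linear relations among the vectors form a two-dimensional space. Write a basis of it as the columns of a matrix with rows $u_k\in\mathbb R^2$. By the duality of complementary minors, $\Phi_{kl}$ is a positive constant times $|\det(u_k,u_l)|^\beta$. After a rotation we can write $u_k=c_k(1,t_k)$, so this equals $|c_k|^\beta|c_l|^\beta|t_k-t_l|^\beta$.

It suffices to note that $\sum_{k,l}h_kh_l|t_k-t_l|^\beta\le0$ whenever $\sum_kh_k=0$ (Schoenberg, 1938). For $\beta=2$, the sum is $-2(\sum_kh_kt_k)^2$. For $\beta<2$, use that $|t|^\beta$ is a positive multiple of $\int_0^\infty(1-\cos\omega t)\omega^{-1-\beta}\,\mathrm d\omega$. ∎

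The next lemma is our version of the transport lemma of OpenAI (2026). Let $\mu_0,\dots,\mu_i$ be independent labels, with $\mu_r$ uniform on a set of size $A_r\le A$ and $A_0=1$. Let $v_r(\mu_r)\in\mathbb R^i$, and suppose that
$$D_r=|\det(v_k:k\ne r)|^\beta$$
is always positive. Note that $D_r$ does not depend on $\mu_r$. Put $z_r=\mathbb ED_r$ and $\nu_r[f]=\mathbb E[D_rf]/z_r$. Write $\bar f_r$ for the average of $f$ over $\mu_r$ alone.

**Lemma 4.** *For all $p,q$ and every function $f$ of the labels,*
$$(\nu_p[f]-\nu_q[f])^2\le4Ai\sum_{r=1}^i\nu_r[(f-\bar f_r)^2].$$

*Proof.* Let $h^0\in\mathbb R^{i+1}$ satisfy $\sum_rz_rh_r^0=0$. Define $h_j=h_j(\mu_{\le j})$ successively by
$$\sum_{k\le j}\mathbb E[D_k|\mu_{\le j}]\,h_k+\sum_{k>j}\mathbb E[D_k|\mu_{\le j}]\,h_k^0=0.\tag{6}$$
Average this equation over $\mu_j$ and compare it with the preceding one. This shows that the average of $h_j$ over $\mu_j$ is $h_j^0$. The last equation reads $\sum_rD_rh_r=0$. The construction is linear in $h^0$.

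*Step 1: a second-moment bound.* Fix $j\ne p$ and take $h^0=e_p/z_p-e_j/z_j$. We show that
$$\mathbb E[D_jh_j^2]\le A/z_j.\tag{7}$$
Repeat the construction with index $j$ moved to the end of the order, and call the resulting functions $g_k$ for $k\ne j$. They do not depend on $\mu_j$, and $g_k=h_k$ for $k<j$. For each value $a$ of $\mu_j$, set
$$H_a=\sum_{k\ne j}g_k\,D_k\big|_{\mu_j=a}.$$
The balance equation just before the last step gives $\sum_aH_a=A_jD_j/z_j$.

For $k>j$, averaging over $\mu_k$ replaces $g_k$ by $h_k^0$ and leaves $D_k$ unchanged. Equation 6 therefore gives
$$\mathbb E[H_a|\mu_{<j}]=-\mathbb E[D_j|\mu_{<j}]\,h_j(\mu_{<j},a).$$
By the conditional Cauchy–Schwarz inequality,
$$\mathbb E[D_jh_j^2]\le\frac1{A_j}\sum_a\mathbb E[H_a^2/D_j].\tag{8}$$

For $a\ne a'$, apply Lemma 3 to $v_j(a)$, $v_j(a')$ and $(v_k)_{k\ne j}$. Evaluate its quadratic form on the coordinate vectors of the first two and on $(g_k)_{k\ne j}$. The resulting matrix is
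$$\begin{pmatrix}0&D_j&H_{a'}\\D_j&0&H_a\\H_{a'}&H_a&\Psi\end{pmatrix},\qquad\Psi=\sum_{k,l\ne j}\Phi_{kl}g_kg_l.$$
It has at most one positive eigenvalue, and its upper $2\times2$ block already has one. Its Schur complement is thus nonpositive, so $\Psi\le2H_aH_{a'}/D_j$.

For $k<l$, the entry $\Phi_{kl}$ depends on neither $\mu_k$ nor $\mu_l$. Averaging over $\mu_l$ and then over $\mu_k$ gives
$$\mathbb E[\Phi_{kl}g_kg_l]=h_k^0h_l^0\,\mathbb E\Phi_{kl}=0,$$
because $h^0$ has only one nonzero coordinate other than $j$. Hence $\mathbb E[H_aH_{a'}/D_j]\ge0$, and
$$\sum_a\mathbb E[H_a^2/D_j]\le\mathbb E\Big[\Big(\sum_aH_a\Big)^2\big/D_j\Big]=A_j^2/z_j.$$
Together with Equation 8, this proves Equation 7.

*Step 2: comparison of the means.* Now take $h^0=e_p/z_p-e_q/z_q$. For each $j$, this is the difference of two vectors that are either zero or covered by Step 1. Thus $\mathbb E[D_jh_j^2]\le4A/z_j$. Moreover,
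$$\nu_p[f]-\nu_q[f]=\sum_r\mathbb E[D_r(h_r^0-h_r)f]=-\sum_r\mathbb E[D_rh_r(f-\bar f_r)].$$
The term $r=0$ vanishes. The square of every other term is at most $4A\,\nu_r[(f-\bar f_r)^2]$. A further application of Cauchy–Schwarz completes the proof. ∎

By Jensen's inequality, Lemma 4 also holds when $f$ depends on additional independent labels.

Suppose now that each action $(s,a)$ has strictly positive rates $c_{s,a}(s')$ for $s'\ne s$. Let $B_\mu$ be the matrix of Appendix A.1 for the rates selected by $\mu$. A *type* is a pair $\kappa=(i,r)$ with $1\le i\le n$ and $0\le r\le i$. There are at most $2n^2$ types.

Define $D_{i,r}$, $z_{i,r}$ and $\nu_{i,r}$ as in Lemma 4, with $\mu$ a uniform policy, $v_0=e_i$, and $v_s$ the first $i$ entries of row $s$ of $B_\mu$. Then
$$D_{1,1}=1,\qquad D_{i,i}=D_{i-1,0}\quad(i\ge2),\qquad D_{n,0}=(\det B_\mu)^\beta.\tag{9}$$
Apply the matrix-tree theorem with the states above $i$ merged into the goal. It shows that each $D_\kappa^{1/\beta}$ is a nonzero polynomial in the rates, with nonnegative coefficients and degree at most $n$.

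Call multipliers $w_\kappa$ *good* if $w_\kappa z_\kappa\in[1/2,2]$ for all $\kappa$. Let $\Pi(\kappa,\mu)\propto w_\kappa D_\kappa(\mu)$.

**Algorithm 1.** Start from a uniform policy and repeat the following $T$ times.

1. Draw $(i,r)$ from $\Pi(\cdot|\mu)$.
2. If $r\ge1$, redraw $\mu(r)$ uniformly from $\mathcal A_r$.

Return $\mu$ together with a fresh draw $\kappa\sim\Pi(\cdot|\mu)$.

**Lemma 5.** *For good multipliers, the output of Algorithm 1 is within distance $2n^2\sqrt{A/T}$ of $\Pi$.*

*Proof.* Let $\mathsf K$ be the transition operator on policies, and take inner products under the policy marginal of $\Pi$. Since $D_{i,r}$ does not depend on $\mu(r)$,
$$\langle f,\mathsf Kg\rangle=\sum_{i,r}\Pi(i,r)\,\nu_{i,r}[\bar f_r\bar g_r].$$
Hence $\mathsf K$ is self-adjoint with spectrum in $[0,1]$, and
$$\mathcal E(f):=\langle f,(I-\mathsf K)f\rangle=\sum_{i,r}\Pi(i,r)\,\nu_{i,r}[(f-\bar f_r)^2].$$
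Each type has probability at least $1/(8n^2)$. By Equation 9, any $\nu_\kappa$ can be compared with the uniform law $\nu_{1,1}$ using Lemma 4 at most once for each $i$. Therefore
$$(\nu_{1,1}[f]-\nu_\kappa[f])^2\le32An^4\,\mathcal E(f).$$
Let $1+\psi$ be the density of $\nu_{1,1}$ with respect to the policy marginal of $\Pi$. Averaging over $\kappa$ gives $\langle\psi,f\rangle^2\le32An^4\mathcal E(f)$. Take $f=\mathsf K^{2T}\psi$. Since $x^{2T}(1-x)\le1/(2T)$ on $[0,1]$,
$$\|\mathsf K^T\psi\|^4\le32An^4\,\mathcal E(\mathsf K^{2T}\psi)\le\frac{16An^4}{T}\|\mathsf K^T\psi\|^2.$$
The required distance is at most $\|\mathsf K^T\psi\|/2$. ∎

*Proof of Theorem 1.* It suffices to achieve error $O(\delta)$.

*Reduction to positive rates.* Let $p_{\min}$ be the smallest positive transition probability. By Lemma 1, $p_{\min}^n\le J(\mu)\le1$ for proper $\mu$. If $\beta=0$, replace it by $1/\lceil1+n\log(1/p_{\min})/\delta\rceil$. This changes the weight of each proper policy by a factor of at most $e^\delta$. We may thus assume that $\beta>0$, with $1/\beta$ polynomially bounded.

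Choose rationals $\lambda_{s,a}\in(0,1]$ such that $\lambda_{s,a}^\beta$ is within a factor $e^{\delta/n}$ of $\alpha_{s,a}$. Use the rates
$$c_{s,a}(s')=\lambda_{s,a}\,p(s'|s,a)+t,$$
and write $B_\mu^t$ for the resulting matrix. Then $\det B_\mu^0=J(\mu)\prod_s\lambda_{s,\mu(s)}$. For proper $\mu$, this is at least $c_{\min}^n$, where $c_{\min}$ is the smallest positive rate at $t=0$.

The matrix-tree expansion has at most $n^n$ terms. For $0\le t\le1$, it follows that
$$0\le\det B_\mu^t-\det B_\mu^0\le n^n((1+t)^n-1)\le(2n)^nt.$$
Put $\xi=(2n)^nt/c_{\min}^n$, and choose $t_*>0$ such that $\xi\le\delta$ and $A^n\xi^\beta\le\delta$ for $t\le t_*$. We can take $\log(1/t_*)$ polynomially bounded. For $0<t\le t_*$, each proper weight changes by a factor $1+O(\delta)$, and the improper policies have relative total weight at most $\delta$. Thus $\nu_{n,0}$ is within $O(\delta)$ of $\pi_\beta$, and
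$$z_{n,0}\prod_s|\mathcal A_s|=(1+O(\delta))Z_\beta.$$

*Learning the multipliers.* Given good multipliers, each type has probability at least $1/(8n^2)$, and
$$z_\kappa=\frac{w_{1,1}\Pi(\kappa)}{w_\kappa\Pi(1,1)}.$$
By Lemma 5 and Hoeffding's inequality, polynomially many independent runs of Algorithm 1 estimate all $z_\kappa$, with any inverse-polynomial relative error and failure probability.

Start at $t=8n$. All rates then lie in $[8n,8n+1]$, so $D_\kappa(\mu)$ varies over $\mu$ by a factor of at most $(1+1/(8n))^{2n}<\sqrt2$. Hence $w_\kappa=1/D_\kappa(\mu')$ is good for any fixed policy $\mu'$.

Repeatedly divide $t$ by $1+1/(8n)$. Each division changes every $z_\kappa$ by a factor less than $\sqrt2$. The reciprocals of estimates accurate to a factor $\sqrt2$ at one stage are therefore good multipliers at the next. Polynomially many stages reach $t\le t_*$, and a union bound makes the total failure probability at most $\delta$.

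*Output.* At the last stage, estimate $z_{n,0}$ to relative error $\delta$. To sample, make $\lceil8n^2\log(1/\delta)\rceil$ runs of Algorithm 1, with total error at most $\delta$, and return the first policy of type $(n,0)$. If there is none, or if it is improper, return a fixed proper policy.

Every $D_\kappa(\mu)$ is a rational power of a positive rational of polynomial length. It can be evaluated to polynomially many significant bits in polynomial time, so rounding adds at most $\delta$ to the error. ∎

### A.3. Hardness of sampling the prior

We reduce from formulas with $N$ variables and $m=5N/3$ clauses, in which each clause has three literals on distinct variables and each variable occurs five times. There is a constant $\rho>0$ for which it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least $\rho m$ clauses (Feige, 1998, Proposition 2.1.2).

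**Lemma 6.** *Suppose there is a constant $C$ with the following property. For each fixed $\zeta\in(0,1)$, a formula can be converted in polynomial time into an MDP with $O(m)$ states, policy weights $W$, an explicit number $\Lambda$, and an efficient rule that decodes policies into assignments. Let $u(\mu)$ be the number of clauses falsified by the decoded assignment, and suppose that*

*(a) $\sum_\mu W(\mu)\zeta^{-u(\mu)}\le\Lambda C^m$;*

*(b) $\sum_\mu W(\mu)\ge\Lambda C^{-m}$ if the formula is satisfiable.*

*Then, for some fixed $\zeta$ and $c>0$, either of the following implies $\mathrm{NP}=\mathrm{RP}$: sampling within distance $1/2$ of the normalised weights in polynomial time, or estimating $\sum_\mu W(\mu)$ within a factor $e^{cn}$ in polynomial time with probability at least $3/4$.*

*Proof.* Choose $\zeta^\rho\le1/(4C^2)$. By (a), the policies with $u\ge\rho m$ have total weight at most $4^{-m}\Lambda C^{-m}$.

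For a satisfiable formula, the approximate sampler therefore finds $u<\rho m$ with probability at least $1/2-4^{-m}$. For a formula of the other kind, it never does. This gives an RP algorithm.

The total weights in the two cases are also separated by a factor $4^m$. Since $n=O(m)$, an $e^{cn}$-approximation distinguishes them for small $c$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

In each construction below, $b\in(0,1/8)$ is a rational constant, chosen small in terms of $\beta$ and $\zeta$. To *slow* an action means to stay in place with probability $1-b$ and otherwise use its original transition. This multiplies its row of $I-P_\mu$ by $b$. For Theorem 2 we take $W=J^\beta$, since the factor $2^{-n}$ is common to all policies.

*Proof of Theorem 2 for $\beta>2$.* Let $K=\lceil b^{-2}\log(1/b)\rceil$. For each variable, build a corridor of $L=5(2K+1)$ states. Divide it into five blocks of length $2K+1$, one for each occurrence of the variable. Order the three occurrences in each clause cyclically.

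Every state has a right action, representing *true*, and a left action, representing *false*. Either action has three outcomes.

- With probability $1-b^2-b^3$, it *steps* in its direction. Stepping off the corridor leads to the goal.
- With probability $b^3$, it *stops* at the goal.
- With probability $b^2$, it *leaks*. If the action makes the literal of the current block true, the leak goes to the goal. Otherwise it goes to the centre of the block of the next occurrence in the same clause.

Finally, slow the left action at the first state of each corridor and the right action at its last state. The MDP has discount $1-b^4$. Decode each variable from the action at the first state of its corridor. Let $J^\circ$ denote the determinant before slowing.

*Condition (a).* Call two adjacent states *facing* if the left one moves right and the right one moves left. Distinct facing pairs are disjoint. In the successor graph before slowing, a facing pair avoids forming a two-cycle with probability
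$$1-(1-b^2-b^3)^2\le4b^2.$$

Suppose a corridor has $j$ changes of direction and $k$ facing pairs, and uses $e$ slowed actions. Counting the two kinds of change gives $(j-k)-k=e-1$. Its slowed actions and facing pairs therefore contribute at most
$$b^e(4b^2)^k=4^kb^{j+1}\le b(4b)^j.\tag{10}$$

Next consider a falsified clause whose three corridors have no change of direction. From the centre of one of its blocks, the successor path fails to leak within that block with probability at most
$$(1-b^2)^K+\frac{b^3}{b^2+b^3}\le2b.$$
If all three paths leak within their blocks, they form a cycle. The probability of avoiding this is at most $6b$.

These clause events and the facing-pair events involve disjoint sets of states, so they are independent. Let $j(\mu)$ be the total number of changes of direction, and let $u_0(\mu)$ be the number of clauses just considered. Lemma 1 and Equation 10 give
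$$J(\mu)\le b^N(4b)^{j(\mu)}(6b)^{u_0(\mu)}.$$
Each variable occurs five times, so $u\le u_0+5j$. A corridor's actions are determined by its first action and the positions of its changes. If $(6b)^\beta\le\zeta$, it follows that
$$\sum_\mu J(\mu)^\beta\zeta^{-u(\mu)}\le b^{\beta N}\Big[2\big(1+(4b)^\beta\zeta^{-5}\big)^{L-1}\Big]^N.$$
Since $\beta>2$, we have $Lb^\beta\to0$ as $b\to0$. For small $b$, the right side is thus at most $\Lambda4^N$, where $\Lambda=b^{\beta N}$.

*Condition (b).* Given a satisfying assignment, use its value throughout each corridor. Exactly one slowed action is used per corridor, so $J=b^NJ^\circ$.

With probability at least $(1-b)^{3m}$, the path from every block centre leaks or stops before leaving its block. On this event there is no cycle. Indeed, steps move in only one direction along each corridor, so a cycle would contain a leak and hence a centre. But the path from a centre can only proceed to the next centre of the same clause, and it reaches the goal at a true literal, if not earlier. Therefore $J^\beta\ge\Lambda8^{-\beta m}$.

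Lemma 6 applies with $C=8^\beta$. ∎

*Proof of Theorem 2 for $\beta<0$.* Create a *hub* for each variable and each clause, a state for each occurrence, and one auxiliary state per clause. Arrange the occurrences of each literal in a list. Give each state two outgoing arcs.

- A variable hub points to the start of the list of each of its two literals. An empty list leads straight back to the hub.
- An occurrence points to the hub of its clause and to the next occurrence in its list. The last occurrence in a list points to its variable hub in place of a next occurrence.
- A clause hub points to its first occurrence and to its auxiliary state. The auxiliary state points to the other two occurrences.

An action follows one arc with probability $1-b$ and otherwise goes to the goal, so the discount is $1-b$. Decode a policy by declaring false the literal selected at each variable hub.

The selected arcs form disjoint cycles, say $k(\mu)$ of them. By Lemma 1, $J(\mu)$ is a product in which a cycle of length $l$ contributes $1-(1-b)^l\in[b,lb]$.

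Every cycle contains a hub. Call a hub *good* if it lies on a cycle containing no other hub, and let $h$ be the number of hubs that are not good. Then $k(\mu)\le N+m-h/2$.

The cycle of a good variable hub contains every occurrence of its false literal. The cycle of a good clause hub contains one of that clause's occurrences. Since cycles are disjoint, a clause is satisfied whenever its hub and its three variable hubs are good. Hence $u\le5h$. With $\Lambda=b^{\beta(N+m)}$, we obtain
$$J(\mu)^\beta\le b^{\beta k(\mu)}\le\Lambda\,b^{|\beta|u(\mu)/10}.$$
There are at most $2^{6m}$ policies, so (a) holds with constant $64$ once $b^{|\beta|/10}\le\zeta$.

Given a satisfying assignment, send each variable hub around its false literal. Send each clause hub to a true occurrence and straight back. This gives $N+m$ disjoint cycles of length at most six. They use every hub, so the remaining actions create no further cycle. Thus $J^\beta\ge\Lambda6^{-2|\beta|m}$, which proves (b). Lemma 6 applies with $C=\max(64,6^{2|\beta|})$. ∎

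### A.4. Properness from one initial state

*Proof of Proposition 1.* We reduce from minimum vertex cover in a graph $(\mathcal V,E)$. The initial state has one action, which moves to a uniformly chosen edge state. An edge state has two actions, one for each endpoint, leading to the start of that endpoint's chain. Each vertex has a chain of $k=|E|+2$ states ending at the goal. Each chain state has two actions, *advance* and *stay*.

The choices at the edge states select a vertex cover $U$. The goal is reached almost surely exactly when all states in the chains of $U$ advance. A given set of edge choices therefore extends to $2^{k(|\mathcal V|-|U|)}$ admissible policies.

Some set of edge choices selects a minimum cover. Those that select larger covers have, in total, at most $2^{|E|-k}=1/4$ times as many extensions. An exact sample thus gives a minimum cover with probability at least $4/5$, and a sample within distance $1/2$ does so with probability at least $3/10$. This places vertex cover in RP. ∎

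### A.5. The relaxed posterior

*Proof of Lemma 2.* We use the standard linear programming formulation of the SSP problem.

Let $\theta\in\mathcal O^\mu$ with $\mu$ proper, and set $y=G(\theta)$. The vector $V(s)=\max_a\theta_{s,a}$ satisfies Equation 4, with equality at $a=\mu(s)$. Thus $y\in\mathcal C$. Since $(I-P_\mu)^{-1}$ has nonnegative entries, every solution $V'$ of Equation 4 satisfies
$$V'\ge(I-P_\mu)^{-1}(y_{s,\mu(s)})_s=V.$$
So $V$ is the unique minimiser of $\sum_sV(s)$ subject to Equation 4. Consequently, $y$ determines $\theta=y+PV$, which proves injectivity.

Conversely, let $y\in\mathcal C$. This linear programme is feasible, and it is bounded because a proper policy exists. Its dual constraints are $x\ge0$ and
$$\sum_ax_{s,a}-\sum_{s',a}p(s|s',a)\,x_{s',a}=1,\qquad s=1,\dots,n.$$
An optimal basic solution has at most $n$ positive entries and at least one per state, so it selects a policy $\mu$. If $\mu$ had a nonempty closed set of non-goal states, summing the constraints over that set would equate a nonpositive number with a positive one. Hence $\mu$ is proper. For the optimal $V$, complementary slackness gives $y+PV\in\mathcal O^\mu$ and $G(y+PV)=y$.

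Finally, change variables on each proper cone in Equation 3, using Lemma 1. The images of the cone boundaries are null sets, and Equation 5 follows. ∎

*Proof of Theorem 3(i).* We use the following consequence of Lovász and Vempala (2007). Suppose a convex body in $\mathbb R^d$ is given by a membership oracle, contains a known unit ball, and lies in $[-R,R]^d$. Then the standard Gaussian restricted to it can be sampled within distance $\delta$, using a number of oracle calls and arithmetic operations polynomial in $d$, $R$ and $1/\delta$.

By Equation 5, $z=(y-\bar r)/\epsilon$ is a standard Gaussian restricted to the convex set $(\mathcal C-\bar r)/\epsilon$. Membership is a linear programme. Assumption 1 gives $\bar r\in\mathcal C$, and decreasing $y$ preserves Equation 4. The set therefore contains the negative orthant and has Gaussian measure at least $2^{-d}$.

Intersect it with $[-R,R]^d$, where $R=2+\sqrt{2d+2\log(2d/\delta)}$. This removes conditional mass at most $2^d\cdot2d\,e^{-R^2/2}\le\delta$. The resulting body contains the unit ball centred at $(-1,\dots,-1)$. Sample $z$ and compute $\mu_y$ by Lemma 2. ∎

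*Proof of Theorem 3(ii).* We again verify the conditions of Lemma 6. All rewards are zero, so by positive homogeneity of $G$ we may take $\epsilon=1$.

For each literal $\ell$, create an *anchor* state with one action. It moves to the goal with probability $b^2$ and otherwise stays. Create also a *test* state for each clause and each variable. Each test action has a target. It moves to that target with probability $1/2$ and to the goal otherwise.

- A clause test has three *favoured* actions, which target the anchors of its literals. Its one *unfavoured* action targets the goal.
- A variable test has a favoured action that targets the goal. Its unfavoured action targets one of the variable's two anchors, chosen uniformly at random.

Slow all unfavoured actions if $\beta>1$, and all favoured actions if $\beta<1$. The MDP has discount $1-b^2$. Also $\mathcal C=\mathbb R^d$, since a large constant vector satisfies Equation 4.

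The matrix $I-P_\mu$ is triangular. If $U(\mu)$ is the number of unfavoured actions in $\mu$, then
$$J(\mu)^{\beta-1}=\Lambda\,b^{|\beta-1|U(\mu)}$$
for an explicit constant $\Lambda$. By Lemma 2, we may take
$$W(\mu)=\Lambda\,b^{|\beta-1|U(\mu)}\,\mathbb E\big[e^{-\|\theta_y\|^2/(2\sigma^2)}\mathbf 1(\mu_y=\mu)\big],\qquad y\sim\mathcal N(0,I).$$

The anchor of $\ell$ has value $y_\ell/b^2$. At a test state, Equation 4 shows that $\mu_y$ maximises
$$\frac{y_a}{\lambda_a}+\frac12\,(\text{mean value of the target of }a),\tag{11}$$
where $\lambda_a=b$ for a slowed action and $\lambda_a=1$ otherwise. Decode a variable $X$ as true exactly when some clause test targets the anchor of the literal $X$.

*Condition (a).* Let $M_X$ be the sum of $|y_a|$ over the $22$ actions of the six tests that involve $X$. By Equation 11, if a clause test targets $\ell\in\{X,\bar X\}$, then $y_\ell\ge-2bM_X$. If the test of $X$ takes its favoured action, then $y_X+y_{\bar X}\le4bM_X$.

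Thus, if both literals are targeted and the variable test takes its favoured action, then
$$-2bM_X\le y_X\le6bM_X.\tag{12}$$
Let $\mathcal I$ be the set of variables for which Equation 12 holds. A falsified clause either takes its unfavoured action or involves a variable whose two literals are both targeted. Hence $u\le5(U+|\mathcal I|)$.

Conditionally on the coordinates $y_a$ of the test actions, the events in Equation 12 are independent, with probabilities at most $4bM_X$. Each $y_a$ appears in at most three of the sums $M_X$, and $\mathbb E|y_a|^k\le2^k$ for $k\le3$. Expanding the product therefore gives, for any set $\mathcal I'$ of variables,
$$\mathbb P(\mathcal I'\subseteq\mathcal I)\le\mathbb E\prod_{X\in\mathcal I'}4bM_X\le(176b)^{|\mathcal I'|}.$$
Choose $b$ so that $b^{|\beta-1|}\le\zeta^5$ and $176b\le\zeta^5$. Then
$$\sum_\mu W(\mu)\zeta^{-u(\mu)}\le\Lambda\,\mathbb E\zeta^{-5|\mathcal I|}\le\Lambda(1+176b\zeta^{-5})^N\le\Lambda2^N.$$

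*Condition (b).* Given a satisfying assignment, consider the event that $y_\ell\in[1,2]$ for true literals, $y_\ell\in[-4,-3]$ for false literals, and $|y_a|\le1$ for all test actions. It has probability at least $c_0^d$ for an absolute constant $c_0\in(0,1)$, and $d=4N+4m\le8m$.

On this event, the target term in Equation 11 gives some favoured action at each test an advantage of at least $1/(4b^2)$ over the unfavoured one. The noise terms differ by at most $2/b$. Since $b<1/8$, we obtain $U=0$.

On the same event, $\|\theta_y\|_\infty\le5/b^2$. For $\sigma\ge\sigma_0:=5/b^2$, the Gaussian prior factor is therefore at least $e^{-d/2}$, and
$$\sum_\mu W(\mu)\ge\Lambda\,(c_0e^{-1/2})^{8m}.$$
The constants in (a) and (b) do not depend on $\zeta$, so Lemma 6 completes the proof. ∎
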